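# ONE-SIDED TESTS OF EQUAL MARGINALS FOR PAIRS WITH ARBITRARY DEPENDENCE: THE PRICE OF NOT KNOWING THE ALTERNATIVE

Claude

*Autonomous unpublished manuscript*

We test the hypothesis that Y is stochastically no larger than X from independent copies of a real pair (X, Y) with arbitrary dependence. For a fixed level and power, let N be the number of pairs needed by the best test designed for the true distribution. We show that N is determined, up to constants, by a monotone least squares problem. We then find how many pairs are needed by a single test that does not know the distribution. Up to logarithmic factors, the worst case answer is $N^{3/2}$ for arbitrary alternatives, $N^{4/3}$ for stochastically ordered alternatives, and $N$ for shift alternatives. The tests keep their level in finite samples, and no smoothness, moment or exchangeability assumption is made. We also give a lower confidence bound for the largest quantile treatment effect. At every distribution in the shift model it matches every other universally valid bound, up to a logarithmic factor in the sample size.

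*AMS subject classifications.* Primary 62G10; secondary 62G15, 62C20.

*Key words and phrases.* Paired data, stochastic order, McNemar test, monotone least squares, adaptation, cubic statistic.

## 1. Introduction

Suppose that we observe $n$ independent copies of a real pair $(X,Y)$ with distribution $Q$ and marginals $F$ and $G$. Think of $X$ and $Y$ as measurements before and after a treatment. The absence of an effect is described by the set $\mathcal E$ of distributions with $F=G$. The absence of a benefit is described by
$$\mathcal S=\{Q: Q(Y>t)\le Q(X>t)\text{ for all }t\}.$$
A test that is nondecreasing in the $Y$'s and has level $\alpha$ on $\mathcal E$ also has level $\alpha$ on $\mathcal S$. Indeed, under $\mathcal S$ one can construct $Y'\ge Y$ with distribution $F$. Thus $\mathcal S$ is the natural null hypothesis for one-sided tests of equal marginals.

The sign and signed rank tests are justified by exchangeability, and they fail on $\mathcal E$. If $X$ is uniform on $\{1,\dots,M\}$ and $Y$ is its cyclic successor, then the marginals are equal, yet $Y-X=1$ with probability $1-1/M$.

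Peng and Schick (2005) put forward equal marginals as a weaker substitute for exchangeability. They estimated linear functionals efficiently by regressing on differences $a(X)-a(Y)$, and pointed to the testing problem as an application. Their theory is asymptotic, and it assumes that the correlation of $a(X)$ and $a(Y)$ is bounded in absolute value by some $\rho<1$. Here we ask how well the testing problem can be solved in finite samples with no restriction on the dependence.

Fix $\alpha\in(0,1/4]$. For $Q\notin\mathcal S$, let $N(Q)$ be the smallest sample size at which some test has level $\alpha$ on $\mathcal S$ and power at least $1-\alpha$ at $Q$. That test may be designed with full knowledge of $Q$. We shall see that $N(Q)$ is of order $1/d(Q)$, where
$$d(Q)=1-\min_{a\in\mathcal A}E\big(1-[a(Y)-a(X)]\big)^2 \tag{1.1}$$
and $\mathcal A$ is the set of nondecreasing functions from $\mathbb R$ to $[0,1]$.

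A statistician must use one test for all $Q$. Let $\mathcal O$ be the set of distributions under which $Y$ is stochastically at least as large as $X$. Call $Q$ a *shift alternative* if $(X,Y-\delta)$ has equal marginals for some $\delta>0$. The table gives, up to constants and for large $N$, our bounds on the sample size at which one level $\alpha$ test has power $1-\alpha$ at every $Q$ in the class with $N(Q)\le N$.

| Alternatives | Necessary | Sufficient |
|---|---|---|
| all | $N^{3/2}(\log N)^{-5}$ | $N^{3/2}(\log N)^2$ |
| ordered, $Q\in\mathcal O$ | $N^{4/3}$ | $N^{4/3}(\log N)^{11}$ |
| shifts | $N\log N/\log\log N$ | $N\log N$ |

The tests do not depend on $N$. The last two lower bounds hold even if the level is required only on $\mathcal E$. The constants are not optimized, and we do not close the logarithmic gaps.

The polynomial losses come from strong dependence within pairs. Put $H=(F+G)/2$, and let $R(Q)$ be the smallest $R\ge1$ such that
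$$2\operatorname{Var}_H(a)\le R\,E(a(Y)-a(X))^2\quad\text{for all bounded measurable }a, \tag{1.2}$$
with $R(Q)=\infty$ if there is none. Independence gives $R(Q)=1$. On $\mathcal E$, the assumption of Peng and Schick gives $R(Q)\le1/(1-\rho)$. We show that the factor $N^{1/2}$ lost in the first row is more precisely $\min(N,R)^{1/2}$, up to logarithms.

Each row has its own test. The first is attained by scanning the statistic of McNemar (1947) over all cut points. For the second we use a cubic statistic built from least squares solutions on a tree of cut points. For the third we solve an empirical version of (1.1).

Asymptotically valid tests for paired data include those of Munzel (1999), Linton, Maasoumi and Whang (2005) and Beare and Clarke (2022). Hang et al. (2026) study validity over all couplings when the pairing is hidden. For shifts with independent errors, Beran (1974) achieved asymptotic adaptation, and Feng et al. (2024) estimate the best monotone score by a quadratic criterion. Our criterion in Section 5 is a finite difference, paired analogue of theirs. Compton and Valiant (2025) ask when distribution-specific finite-sample rates are attainable in the one-sample location problem. We know of no earlier determination of the exponents in the table.

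Several of our tools are standard. The link between testing and Hellinger distance is due to Le Cam (1973) and Birgé (1983). The products in Lemma 2.2 are betting statistics, as in Waudby-Smith and Ramdas (2024). Moment matching for one-sided hypotheses appears in Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018). For sparse mixtures, see Baraud (2002) and Ingster and Suslina (2003).

Section 2 collects preliminary facts. Section 3 characterizes $N(Q)$ and proves the lower bounds. Section 4 constructs the first two tests, and Section 5 treats shifts. Two lemmas on the cubic statistic are proved in Section 6.

## 2. Some preliminaries

Constants $c,C,C_0,\dots$ are positive and depend only on $\alpha$. Unnumbered ones may change from line to line. We take $n\ge3$ and write $L=\log n$. In proving upper bounds we may assume that $n$ exceeds any given constant. For smaller $n$ we never reject, or report the bound $-\infty$, and the power statements are void.

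For bounded $a$ and $b$, put $Da=a(Y)-a(X)$ and
$$\ell(a)=E\,Da,\qquad e(a,b)=E[Da\,Db],\qquad e(a)=e(a,a),\qquad \Phi(a)=2\ell(a)-e(a).$$
Then $d=d(Q)=\sup_{\mathcal A}\Phi\le1$. We have $\ell\le0$ on $\mathcal A$ if $Q\in\mathcal S$, and $\ell\ge0$ on $\mathcal A$ if $Q\in\mathcal O$.

A *step* is the indicator of an upper half-line, which may be open, closed, empty or all of $\mathbb R$. Each $a\in\mathcal A$ is a mixture of steps, $a=\int_0^1 1[a>z]\,dz$. The pair *crosses* a step $h$ if $Dh\ne0$. For steps $h$ and $h'$, the product $Dh\,Dh'$ is the indicator that both are crossed. This event is a union of two disjoint rectangles. Hence, for $a,b\in\mathcal A$,
$$e(a,b)\ge0\quad\text{and}\quad \Phi(a+b)\le\Phi(a)+\Phi(b). \tag{2.1}$$
Writing $Hh=\int h\,dH$, we also have $|\ell(h)|\le e(h)\le2\min(Hh,1-Hh)$.

**LEMMA 2.1.** *The function $\Phi$ has a maximizer $a_*$ on $\mathcal A$. With $\ell_*=\ell(a_*)$ and $e_*=e(a_*)$,*
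$$E[Da\,(1-Da_*)]\le \ell_*-e_*\quad(a\in\mathcal A),\qquad e_*\le\ell_*\le d\le2\ell_*. \tag{2.2}$$

PROOF. Existence follows from Helly's selection theorem and dominated convergence. Differentiating $\Phi$ along the segment from $a_*$ to $a$ gives the first inequality. The choice $a=0$ gives $e_*\le\ell_*$, and the rest follows from $d=2\ell_*-e_*$. □

**LEMMA 2.2.** *Let $a\in\mathcal A$, and let $W$ be the product of $1+Da/4$ over $m$ independent pairs. For $w>0$, we have $P(W\ge w)\le1/w$ if $Q\in\mathcal S$, and $P(W<w)\le w\exp(-m\Phi(a)/8)$ for every $Q$.*

PROOF. On $\mathcal S$ we have $EW\le1$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we always have $E[1/W]\le(1-\Phi(a)/8)^m$. Apply Markov's inequality. □

Split off five disjoint subsamples of size $m=\lfloor n/5\rfloor$. Let $\hat Q,\hat H,\hat\ell,\hat e$ be the empirical versions of $Q,H,\ell,e$ from the first one. Let $\ell_2,\dots,\ell_5$ be the empirical versions of $\ell$ from the others.

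We use the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). If a class of sets picks out at most $S$ subsets of any $2m$ points, then with probability at least $1-2\epsilon$ all its members $B$ satisfy
$$|\hat Q(B)-Q(B)|\le2\big\{\max(\hat Q(B),Q(B))\log(4S/\epsilon)/m\big\}^{1/2}.$$
For products of two intervals, $S\le(2m+1)^4$. Hence, with $\omega=C_1L/n$, the event
$$E_1=\big\{|\hat Q(B)^{1/2}-Q(B)^{1/2}|\le\omega^{1/2}\text{ for all rectangles }B\big\}$$
has probability at least $1-\alpha/4$. On $E_1$, for all rectangles $B$, all $a,b\in\mathcal A$ and all steps $h$,
$$Q(B)\le2\hat Q(B)+2\omega,\quad \hat Q(B)\le2Q(B)+2\omega,\quad |\hat Q(B)-Q(B)|\le2(\omega\hat Q(B))^{1/2}+\omega, \tag{2.3}$$
$$e(a,b)\le2\hat e(a,b)+4\omega,\qquad \hat e(a,b)\le2e(a,b)+4\omega, \tag{2.4}$$
$$|\hat\ell(h)-\ell(h)|\le3(\omega\hat e(h))^{1/2}+2\omega. \tag{2.5}$$
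Here (2.4) holds for steps by (2.3), and for their mixtures by integration. Thus the quadratic part of $\Phi$ can be estimated on all of $\mathcal A$, whatever the dependence. The difficulty lies in the linear part.

## 3. Efficiency considerations

We first identify the benchmark.

**THEOREM 3.1.** *For every $Q\notin\mathcal S$, we have $c/d(Q)\le N(Q)\le C_0/d(Q)$, where $C_0\ge1$.*

PROOF. A small multiple of a step with $\ell(h)>0$ shows that $d>0$. Lemma 2.2 with $a=a_*$ and $w=1/\alpha$ gives $N(Q)\le\lceil16\log(1/\alpha)/d\rceil$.

For the lower bound, let $Q'$ have the nonnegative density $1-Da_*$ with respect to $Q$. Its mass is $1-\ell_*$. Let $Q'_T$ be its restriction to $[-T,T]^2$, and let $r_T$ be the mass removed. Form the probability measure $P_T$ by adding to $Q'_T$ the mass $\ell_*-e_*+r_T$ at $(T+1,-T-1)$ and the mass $e_*$ at $(0,0)$.

Let $h=1_{(t,\infty)}$. If $-T\le t<T$, then $\int Dh\,dQ'_T\le\ell_*-e_*+r_T$ by (2.2), while $Dh=-1$ at the first added point. For other $t$ this integral is zero and $Dh\le0$ at both added points. Hence $P_T\in\mathcal S$.

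Since $(1-x)^{1/2}\ge1-x/2-x^2/2$ on $[-1,1]$, the Hellinger affinity of $P_T$ and $Q$ has lower limit at least $1-(\ell_*+e_*)/2\ge1-d$ as $T\to\infty$. Two laws that can be tested with both errors at most $\alpha$ have affinity at most $2(\alpha(1-\alpha))^{1/2}<1$. Therefore
$$1-N(Q)d\le(1-d)^{N(Q)}\le2(\alpha(1-\alpha))^{1/2}.\qquad\square$$

No single test comes within a constant factor of this benchmark.

**THEOREM 3.2.** *Let $C\le N<\infty$, $C\le R\le\infty$ and $\kappa=\min(N,R)$.*

(a) *If $n\le N\kappa^{1/2}/(\log\kappa)^5$, every test of level $\alpha$ on $\mathcal S$ has power at most $2\alpha$ at some $Q$ with $N(Q)\le N$ and $R(Q)\le R$.*

(b) *If $n\le cN^{4/3}$, every test of level $\alpha$ on $\mathcal E$ has power at most $2\alpha$ at some $Q\in\mathcal O$ with $N(Q)\le N$.*

(c) *If $n\le cN\log N/\log\log N$, every test of level $\alpha$ on $\mathcal E$ has power at most $2\alpha$ at some shift alternative with $N(Q)\le N$.*

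PROOF. Parts (a) and (b) use the same family. Let $B_j=(j-1,j]$ and $\mu\in[-1,1]^K$. Draw $i$ uniformly from $\{1,\dots,K\}$, and then a sign $\xi$ with mean $\mu_i$. Draw $(X,Y)$ uniformly from $B_{2i-1}\times B_{2i}$ if $\xi=1$, and from $B_{2i}\times B_{2i-1}$ otherwise. Finally, with probability $1/R$, replace the pair by a uniform point of $(0,2K]^2$. Call the resulting law $Q_\mu$.

The pooled marginal is uniform, so the replacement step gives $R(Q_\mu)\le R$. For $2i-2<t\le2i$, the number $\ell(1_{(t,\infty)})$ is a nonnegative multiple of $\mu_i$. Thus $Q_\mu$ lies in $\mathcal S$, $\mathcal E$ or $\mathcal O$ when $\mu\le0$, $\mu=0$ or $\mu\ge0$, respectively.

Let $s$ be a positive integer, and suppose that
$$8C_0sK\le\kappa,\qquad \theta=\{8C_0K/(sN)\}^{1/2}. \tag{3.1}$$
Then $s\theta\le1$ and $sK\le R$. Suppose that $\mu_i=\theta$ for $s$ indices $i$. Let $a\in\mathcal A$ be $\theta/4$ times the sum of $1_{(2i-1,\infty)}$ over those indices. Then
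$$\ell(a)\ge\frac{s\theta^2}{8K},\qquad e(a)\le\frac{s\theta^2}{16K}+\frac{s^2\theta^2}{16R}\le\frac{s\theta^2}{8K}.$$
So $d(Q_\mu)\ge C_0/N$, and $N(Q_\mu)\le N$ by Theorem 3.1. The data are generated from the labels $(i,\xi)$ by a mechanism free of $\mu$. It therefore suffices to bound total variation distances for the labels.

(a) Put $q=\lceil\log\kappa\rceil$, $s=\lfloor(\kappa/(8C_0q))^{1/2}\rfloor$ and $K=qs$, so that (3.1) holds. Let $Z+q$ be binomial with parameters $2q$ and $1/2$. Take the $\mu_i$ to be independent copies of $\theta(1-Z^2)$. Under the null prior $Z$ is conditioned to be odd, and under the alternative prior to be even.

Under both priors $|\mu_i|\le\beta=\theta q^2$, and $\beta\le1$ for large $\kappa$. Under the null prior $\mu\le0$. Under the alternative prior, $\mu_i=\theta$ with probability $2\binom{2q}{q}4^{-q}\ge q^{-1/2}$. By Chebyshev's inequality, at least $s$ coordinates then equal $\theta$, with probability tending to one as $\kappa\to\infty$.

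The sum $\sum_j(-1)^j\binom{2q}{q+j}f(j)$ vanishes for polynomials $f$ of degree less than $2q$. Hence the two priors have the same moments of all orders less than $q$.

Condition on the $n$ observed indices. If an index occurs $r$ times, its signs have density
$$\sum_{A\subset\{1,\dots,r\}}E[\mu_1^{|A|}]\prod_{l\in A}\xi_l$$
with respect to the uniform distribution. By Parseval's identity, the two mixture laws of these signs are at total variation distance at most $\{\sum_{j\ge q}\binom rj\beta^{2j}\}^{1/2}$. Different indices are conditionally independent, and $E\binom rj\le(n/K)^j/j!$. The assumption on $n$ gives $n\beta^2/K\le1$ for large $\kappa$. By Jensen's inequality, the distance between the full mixtures is at most
$$K\Big(\sum_{j\ge q}1/j!\Big)^{1/2}\le\exp(q)\,(2/q!)^{1/2},$$
which tends to zero. So the average power over the alternatives with at least $s$ coordinates equal to $\theta$ is at most $\alpha+o(1)$.

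(b) Take $R=\infty$, $s=\lfloor(N/(8C_0))^{1/3}\rfloor$ and $K=s^2$. Divide the coordinates into $s$ groups of size $s$. In each group set one uniformly chosen coordinate equal to $\theta$ and the others to zero. The overlap $Z$ of two independent choices is binomial with parameters $s$ and $1/s$. The chi-square divergence of the mixture from the law at $\mu=0$ is
$$E(1+\theta^2Z/K)^n-1\le\exp\{\exp(n\theta^2/K)-1\}-1.$$
Since $n\theta^2/K=8C_0n/(sN)$, the total variation distance is at most $\alpha$ when $c$ is small.

(c) Extra observations can be ignored, so let $n=\lfloor cN\log N/\log\log N\rfloor$. Put $M=\lceil4n/\alpha\rceil$ and $w=C_0/N$. Under $Q_j$, $1\le j\le M$, let $X$ equal $j$ with probability $w$ and be uniform on $\{1,\dots,M\}$ otherwise. Let $Y=X+1$. This is a shift alternative with $\Phi(1_{(j,\infty)})\ge w$, so $N(Q_j)\le N$.

A sample with $X$ uniform and $Y=X+1$ is within total variation distance $n/M\le\alpha/4$ of a sample from the cyclic member of $\mathcal E$ described in the introduction. We compare it with the uniform mixture of the $Q_j^n$.

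Let $\nu$ be the number of observations forced to equal $j$, and put $r=\log n/(2\log\log n)$. For small $c$, $P(\nu>r)\le nw/r\le\alpha/4$. Given $\nu\le r$, the forced positions form a uniform $\nu$-subset $A$ of $\{1,\dots,n\}$. The likelihood ratios for $(A,j)$ and $(A',j')$ have inner product $M^{|A\cap A'|}$ if $j=j'$, and at most one otherwise. The conditional chi-square divergence is therefore at most
$$M^{-1}EM^{|A\cap A'|}\le M^{-1}\sum_i\binom\nu i(\nu M/n)^i\le M^{-1}(Cr)^r=n^{-1/2+o(1)}.$$
Hence the average power is at most $3\alpha/2+o(1)$. □

## 4. Behavior of the proposed tests

By a rank test we mean one that depends only on the order relations among the $2n$ observed numbers.

**THEOREM 4.1.** (a) *There is a rank test of level $\alpha$ on $\mathcal S$ with power at least $1-\alpha$ at every $Q\notin\mathcal S$ for which*
$$n\ge CN(Q)\min\{N(Q),R(Q)\}^{1/2}(\log n)^2.$$

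(b) *There is a rank test of level $\alpha$ on $\mathcal S$ with power at least $1-\alpha$ at every $Q\in\mathcal O\setminus\mathcal S$ for which*
$$n\ge CN(Q)^{4/3}(\log n)^{11}.$$

PROOF OF (a). Reject if
$$\hat\ell(h)>3(\omega\hat e(h))^{1/2}+2\omega\quad\text{for some step }h. \tag{4.1}$$
The numbers $m\hat\ell(h)$ and $m\hat e(h)$ are the difference and the sum of McNemar's two discordant counts. By (2.5) there is no false rejection on $E_1$.

Suppose that $E_1$ occurs and the test does not reject. Then $\ell(h)\le C\{(\omega e(h))^{1/2}+\omega\}$ by (2.4) and (2.5). As $\ell(h)\le e(h)$, we get, with $\lambda=CL/n$,
$$\ell(h)\le(\lambda e(h))^{1/2}\quad\text{for all steps }h. \tag{4.2}$$
Let $h_z=1[a_*>z]$. For a set $A\subset[0,1]$ of Lebesgue measure $\sigma$, put $a_A=\int_Ah_z\,dz$. Since $\int_Ae(h_z)\,dz=E|Da_A|$, the Cauchy–Schwarz inequality gives
$$\ell(a_A)\le(\lambda\sigma E|Da_A|)^{1/2}. \tag{4.3}$$
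For $A=[0,1]$ this and (2.2) give $\ell_*^2\le\lambda\ell_*^{1/2}$. Hence $d\le2\lambda^{2/3}$.

Now let $R=R(Q)$ be finite. The set $A$ on which $\min(Hh_z,1-Hh_z)\le1/n$ has $\Phi(a_A)\le4/n$. Split the rest of $[0,1]$ into at most $CL$ sets, on each of which either $Hh_z$ or $1-Hh_z$ stays in one interval $(p/2,p]$ with $p\le1/2$.

For such a set $A$, any two of its steps have $H$-covariance at least $p/4$. So (1.2) gives $\sigma^2p\le2Re(a_A)$. Also $P(Da_A\ne0)\le2p$. Hence
$$\sigma E|Da_A|\le\sigma(2p\,e(a_A))^{1/2}\le2R^{1/2}e(a_A).$$
By (4.3), $\Phi(a_A)\le2\lambda R^{1/2}$. Summing with (2.1) gives $d\le CL^2R^{1/2}/n$. In view of Theorem 3.1, one of our two bounds on $d$ contradicts the assumed sample size. □

We now construct the test for (b). Put $g=n^{-3/4}L^7$. Ties in the optimizations below are broken by a fixed rule.

*Stage 1.* Reject if (4.1) holds. Otherwise group the steps $h$ by the value of $\lceil n^{1/2}\hat Hh\rceil$. From each nonempty group choose a maximizer of $\hat\ell$ of the form $1_{(t,\infty)}$, where $t$ is $-\infty$ or a value in the first subsample. Call the chosen steps $f_1\ge\dots\ge f_K$. Note that $K\le2n^{1/2}$.

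*Stage 2.* For each $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge g$, put $\tau=\eta^2/g$ and
$$U=\Big\{i:\ \hat e(f_i,f_j)\le\frac{L^3n^{1/2}\tau}{j-i+1}\text{ for all }j\ge i\Big\}. \tag{4.4}$$
Skip $\eta$ if $U$ is empty. Otherwise split $U$ repeatedly into two consecutive parts of nearly equal size until singletons remain. This gives a binary tree with at most $L$ levels. Write $\bar I$ for the parent of a node $I$.

Let $b_I$ minimize $\hat e$ over the convex combinations of $\{f_j:j\in I\}$. Put
$$w_I=\hat e(b_I),\qquad t_I=C_2\{\omega(w_I+\omega)\}^{1/2}.$$
Note that $w_{\bar I}\le w_I$. Reject if $\ell_2(b_I)>t_I$ for some $\eta$ and $I$.

*Stage 3.* Call $I$ *heavy* if it is not the root and $w_I\ge n^{1/4}\tau$. Call it *retained* if in addition $\ell_2(b_I)\ge-t_I$ and $\ell_2(b_{\bar I})\ge-t_{\bar I}$. With $b_I^\pm=b_I\pm b_{\bar I}$, put
$$T_\eta=\sum_{I\text{ retained}}\frac{\ell_3(b_I^+)\,\ell_4(b_I^-)\,\ell_5(b_I^-)}{w_I},\qquad M_\eta=\frac{\eta g}{32L^2}.$$
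Reject if $T_\eta\ge M_\eta/2$ for some $\eta$.

To see why a cubic statistic is suitable, write $x_I=\ell(b_I^+)$, $y_I=\ell(b_I^-)$ and
$$V_\eta=\sum_{I\text{ retained}}|x_I|y_I^2/w_I.$$
On $\mathcal S\cup\mathcal O$ the numbers $\ell(b_I)$ all have the same sign, so $|y_I|\le|x_I|$. Given the first two subsamples, $T_\eta$ has mean $-V_\eta$ on $\mathcal S$ and mean $V_\eta$ on $\mathcal O$.

Let $E_2$ be the event that $|\ell_2(b_I)-\ell(b_I)|\le t_I$ for all $\eta$ and $I$. There are at most $n$ such pairs $(\eta,I)$. By (2.4) and Bernstein's inequality, we can choose $C_2$ so that $P(E_1\cap E_2)\ge1-\alpha/2$. The next two lemmas are proved in Section 6. Both assume that $E_1\cap E_2$ occurs and that Stages 1 and 2 do not reject.

**LEMMA 4.1.** *If $Q\in\mathcal O$ and $d\ge1024Lg$, then $V_\eta\ge M_\eta$ for some $\eta$.*

**LEMMA 4.2.** *If $Q\in\mathcal S\cup\mathcal O$, then for every $\eta$ the variance of $T_\eta$, given the first two subsamples, is at most $CL^{-2}\max(V_\eta,M_\eta)^2$.*

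PROOF OF THEOREM 4.1(b). Work on $E_1\cap E_2$. If $Q\in\mathcal S$, Stages 1 and 2 do not reject. If $Q\in\mathcal O$, we may assume that they do not.

There are at most $2L$ values of $\eta$. By Lemma 4.2 and Chebyshev's inequality, with conditional probability at least $1-C/L\ge1-\alpha/2$, every $T_\eta$ differs from its mean by less than $\max(V_\eta,M_\eta)/2$. On $\mathcal S$ this gives $T_\eta<M_\eta/2$ for all $\eta$, which proves the level.

For $Q\in\mathcal O$, the assumed sample size and Theorem 3.1 give $d\ge1024Lg$. The value of $\eta$ from Lemma 4.1 then has $T_\eta>M_\eta/2$. □

## 5. Shift alternatives and confidence bounds

For any $Q$, let $Q_u$ be the law of $(X,Y-u)$, and put
$$\delta(Q)=\inf\{u:Q_u\in\mathcal S\}.$$
This is the largest quantile treatment effect. The infimum is attained when it is finite, and it equals $\delta$ when $Q_\delta\in\mathcal E$. Call a lower confidence bound *valid* if, under every distribution $Q$ on $\mathbb R^2$, it is at most $\delta(Q)$ with probability at least $1-\alpha$.

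**THEOREM 5.1.** (a) *There is a test of level $\alpha$ on $\mathcal S$ with power at least $1-\alpha$ at every shift alternative with $n\ge CN(Q)\log n$.*

(b) *There is a valid bound $\hat\delta$ with the following property. Let $Q_\delta\in\mathcal E$ and $\eta>0$. Suppose that some valid bound based on at most $n/(C\log n)$ pairs exceeds $\delta-\eta$ with probability at least $1-\alpha$ under $Q$. Then $\hat\delta\ge\delta-\eta$ with probability at least $1-\alpha$ under $Q$.*

The competing bound in (b) may be designed for the particular $Q$ and $\eta$.

PROOF. Let $(X_i,Y_i)$, $i\le m$, be the first subsample. For $u\in\mathbb R$ and nonnegative weights $v_1,\dots,v_{2m}$ with sum at most one, put
$$a_{u,v}=\sum_{i\le m}\big(v_i1_{(X_i,\infty)}+v_{m+i}1_{(Y_i-u,\infty)}\big).$$
For $\eta>0$ define
$$\hat\Phi_{u,\eta}(a)=\frac1m\sum_{j\le m}\Big\{2[a(X_j+\eta)-a(X_j)]-[a(Y_j-u)-a(X_j)]^2\Big\}.$$
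The function $v\mapsto\hat\Phi_{u,\eta}(a_{u,v})$ depends on $(u,\eta)$ only through the position of $\eta$ among the $X_i-X_j$ and the positions of $u$ and $u+\eta$ among the $Y_i-X_j$. There are thus at most $(2m^2+1)^3\le n^6$ such functions. Choose one maximizer of each, and call the resulting set $\mathcal V$.

Let $W_u(v)$ be the product over the second subsample of
$$1+[a_{u,v}(Y-u)-a_{u,v}(X)]/16.$$
Say that $u$ is *rejected* if $W_u(v)\ge n^6/\alpha$ for some $v\in\mathcal V$. Let $\hat\delta$ be the supremum of the rejected values. The test in (a) rejects when $0$ is rejected.

By Lemma 2.2 and a union bound, a value $u$ with $Q_u\in\mathcal S$ is rejected with probability at most $\alpha$. Moreover, $u$ enters each factor only through the terms $1[Y-u>X_i]$ and $-1[X>Y_i-u]$. Hence $W_u(v)$ is nonincreasing in $u$. So $\hat\delta>\delta(Q)$ implies that $\delta(Q)$ is rejected, and $\hat\delta$ is valid.

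Now let $Q_\delta\in\mathcal E$ and $u=\delta-\eta$. We claim that $u$ is rejected with probability at least $1-\alpha$ if $n\ge CN(Q_u)L$. In proving this, $\ell,e,\Phi,H,d$ and $a_*$ refer to $Q_u$. The event $E_1$ is unchanged by the translation.

Since $Y-u$ is distributed as $X+\eta$, we have $\ell(a)=E[a(X+\eta)-a(X)]$. For a step, this is the probability that $X$ lies in an interval. So (2.3) controls the linear part of $\hat\Phi=\hat\Phi_{u,\eta}$, and (2.4) controls its quadratic part. On $E_1$ they give, for all $a\in\mathcal A$,
$$\hat\Phi(a/4)\ge\Phi(a)/8-\omega,\qquad \Phi(a/4)\ge\hat\Phi(a)/8-\omega. \tag{5.1}$$

Each step agrees at all the points $X_i$ and $Y_i-u$ with some $1_{(t,\infty)}$, where $t$ is one of these points or $-\infty$. On $E_1$ the two steps differ on an interval of $H$-mass at most $\omega$. Make this replacement in the mixture that represents $a_*$. Up to an additive constant, the result is some $a_{u,v}$. Since $2x-x^2$ is 4-Lipschitz on $[-1,1]$, we get $\Phi(a_{u,v})\ge d-8\omega$.

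Using both parts of (5.1), the maximizer $\hat v\in\mathcal V$ belonging to $(u,\eta)$ satisfies $\Phi(a_{u,\hat v}/4)\ge d/64-2\omega$. By Lemma 2.2 and Theorem 3.1, the conditional probability that $u$ is not rejected is at most
$$(n^6/\alpha)\exp\{-m(d/64-2\omega)/8\}\le\alpha/2.$$
This proves the claim.

Part (a) is the case $\eta=\delta$. For (b), add $u$ to the second coordinates of a sample, compute the competing bound, and reject if it exceeds $u$. This test has level $\alpha$ on $\mathcal S$ and power at least $1-\alpha$ at $Q_u$. Hence $N(Q_u)\le n/(CL)$, and the claim applies. □

## 6. Proofs of Lemmas 4.1 and 4.2

Note that $\tau\ge g\ge8\omega$ for large $n$.

**PROOF OF LEMMA 4.1.** Put $\zeta=L^{1/2}n^{-3/4}$, so that $\zeta/d\le L^{-7}$.

*Moving to the chosen steps.* Let $S_j$ be the interval on which the steps in the group of $f_j$ do not all agree. These intervals are disjoint and $\hat H(S_j)\le n^{-1/2}$. By (2.3), $H(S_j)\le3n^{-1/2}$, and $|(\hat\ell-\ell)(h-f_j)|\le C\zeta$ for every $h$ in this group. As $f_j$ maximizes $\hat\ell$ in its group,
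$$\ell(f_j)\ge\ell(h)-C\zeta. \tag{6.1}$$

Remove from $a_*=\int_0^1h_z\,dz$ the steps with $e(h_z)\le7n^{-1/2}$, and call the remainder $a_1$. By (4.2), the removed steps have $\ell(h_z)\le C\zeta$. So (2.1) gives $\Phi(a_1)\ge d-C\zeta$.

Replace each remaining step by the chosen step of its group. This gives $a_2=\sum_jp_jf_j$, and $\ell(a_2)\ge\ell(a_1)-C\zeta$ by (6.1). Two remaining steps $h,h'$ in group $j$ satisfy $e(h,h')\ge e(h)-2H(S_j)\ge n^{-1/2}$. Hence $e(a_1)\ge n^{-1/2}\sum_jp_j^2$. Since $|a_1-a_2|\le\sum_jp_j1_{S_j}$,
$$e(a_1-a_2)\le4\int(a_1-a_2)^2\,dH\le12n^{-1/2}\sum_jp_j^2\le12e(a_1).$$
Thus $e(a_2)\le26e(a_1)$, and $\Phi(a_2/26)\ge(d-C\zeta)/26\ge d/30$.

*Choosing $\eta$.* Split the sum $a_2/26$ according to the dyadic interval $(\eta,2\eta]$, $\eta\ge1/n$, that contains $\ell(f_j)$. This gives at most $2L$ parts and a remainder with $\Phi\le4/n$. By (2.1), one part has $\Phi\ge d/(64L)\ge16g$.

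Write this part as $\sigma b$, where $\sigma\le1$ and $b$ is a convex combination of steps $f_j$ with $\eta<\ell(f_j)\le2\eta$. We have $\Phi(\sigma b)\le\min\{4\eta,4\eta^2/e(b)\}$. Hence $\eta\ge4g$ and $e(b)\le\tau/4$. By (2.4), $\hat e(b)\le\tau$.

*Restricting to $U$.* The number $\hat e(f_i,f_j)$ is nonincreasing in $j\ge i$. So for each $i\notin U$ there is a power of two $k\le K$ such that
$$\hat e(f_i,f_j)>L^3n^{1/2}\tau/(2k)\quad\text{for }i\le j<i+k.$$
Let $\pi_k$ be the weight that $b$ gives to the indices $i$ with this property. Cut $\{1,\dots,K\}$ into at most $4n^{1/2}/k$ consecutive blocks of length at most $k$. In $\hat e(b)$, keep only the pairs of such indices that lie in a common block. The Cauchy–Schwarz inequality gives
$$\tau\ge\hat e(b)\ge\frac{L^3n^{1/2}\tau}{2k}\cdot\frac{k\pi_k^2}{4n^{1/2}}.$$
Thus $\pi_k\le3L^{-3/2}$. There are at most $L$ values of $k$, so the weight outside $U$ is at most $1/2$. Restrict $b$ to $U$ and renormalize. We obtain a convex combination $b'=\sum_{j\in U}v_jf_j$ with $\ell(b')\ge\eta$ and $\hat e(b')\le4\tau$.

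*Summing along the tree.* All heavy nodes are retained, because $\ell(b_I)\ge0$ for every node and $E_2$ occurs. The root has $w_I\le4\tau<n^{1/4}\tau$. Since Stage 2 does not reject, every node that is not heavy satisfies
$$\ell(b_I)\le2t_I\le C(\omega n^{1/4}\tau)^{1/2}\le C\eta L^{-3}\le\eta/2.$$
Ancestors of such a node are not heavy either. For each leaf $j$, telescope $f_j$ up the tree to the first node that is not heavy. With $v(I)=\sum_{j\in I}v_j$, this gives
$$\eta/2\le\sum_{I\text{ heavy}}v(I)\,y_I.$$

On each level of the tree, $\sum v(I)\le1$. On each level we also have $\sum v(I)^2w_I\le\hat e(b')\le4\tau$, by the minimality of $b_I$ and the nonnegativity of $\hat e(f_i,f_j)$. Hölder's inequality and $|y_I|\le|x_I|$ now yield
$$\frac{\eta^3}8\le\Big(\sum\frac{|y_I|^3}{w_I}\Big)\Big(\sum v(I)\Big)\Big(\sum v(I)^2w_I\Big)\le4L^2\tau V_\eta,$$
where the sums run over the heavy nodes. Since $\eta^2/\tau=g$, this says $V_\eta\ge M_\eta$. □

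**PROOF OF LEMMA 4.2.** Sums over $I$ and $J$ run over retained nodes. Put $\Gamma_{IJ}=e(b_I^+,b_J^+)\ge0$ and $\gamma_I=e(b_I^-)$. From (2.4), $w_{\bar I}\le w_I$ and $w_I\ge\omega$ we get
$$\gamma_I\le Cw_I,\qquad \Gamma_{IJ}\le C(w_Iw_J)^{1/2}. \tag{6.2}$$
Retention, $E_2$ and the absence of a rejection in Stage 2 give $|\ell(b_I)|,|\ell(b_{\bar I})|\le2t_I$. Hence
$$y_I^2\le x_I^2\le C\omega w_I. \tag{6.3}$$

The function $b_I^-$ vanishes outside the interval on which the steps indexed by $\bar I$ do not all agree. On each level of the tree these intervals are disjoint. So, for any pair $(X,Y)$, at most $4L$ of the numbers $Db_I^-$ are nonzero. It follows that $\sum_I\gamma_I\le16L$. By the Cauchy–Schwarz inequality, it also follows that the covariance matrix of $(\ell_4(b_I^-))_I$ is dominated, in the positive semidefinite order, by the diagonal matrix with entries $\Delta_I=4L\gamma_I/m$. The same holds for $\ell_5$. The covariance matrix of $(\ell_3(b_I^+))_I$ is dominated by $\Gamma/m$.

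The three subsamples are independent, so the second moment matrix of the products is the entrywise product of three second moment matrices. Entrywise multiplication by a positive semidefinite matrix preserves the order. Therefore
$$\operatorname{Var}T_\eta\le\sum_I\frac{(x_I^2+\Gamma_{II}/m)(2y_I^2\Delta_I+\Delta_I^2)}{w_I^2}+\frac1m\sum_{I,J}\frac{\Gamma_{IJ}\,y_I^2y_J^2}{w_Iw_J}. \tag{6.4}$$
We compare both terms with
$$M_\eta^2=\tau n^{-9/4}L^{17}/1024\ \ge\ n^{-3}L^{24}/1024. \tag{6.5}$$
By (6.2) and (6.3), the first term of (6.4) is at most $CL^3n^{-3}\sum_I\gamma_I\le CL^4n^{-3}$. This is at most $CL^{-2}M_\eta^2$.

For the second term we bound the row sums of $\Gamma$. By (4.4) and (2.4), every $i\in U$ satisfies
$$\sum_{j\in U}e(f_i,f_j)\le CL^4n^{1/2}\tau.$$
The coefficients of $b_I^+$ on the steps $f_j$ sum to two. Each coefficient of $\sum_Jb_J^+$ is at most $3L$. Hence every row sum of $\Gamma$ is at most $\Lambda=CL^5n^{1/2}\tau$.

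Put $r_I=|y_I|^3/w_I$, so that $\sum_Ir_I\le V_\eta$ and $y_I^2/w_I=r_I^{2/3}w_I^{-1/3}$. Apply (6.2) to the factor $\Gamma_{IJ}^{1/3}$, and use $w_I,w_J\ge n^{1/4}\tau$. This gives
$$\frac{\Gamma_{IJ}\,y_I^2y_J^2}{w_Iw_J}\le C(n^{1/4}\tau)^{-1/3}(r_Ir_J)^{1/3}(r_I\Gamma_{IJ})^{1/3}(r_J\Gamma_{IJ})^{1/3}.$$
By Hölder's inequality and (6.5), the second term of (6.4) is at most
$$C\Big(\frac{\Lambda^2}{n^{13/4}\tau}\Big)^{1/3}V_\eta^{4/3}\le C\big(L^{10}\tau n^{-9/4}\big)^{1/3}V_\eta^{4/3}\le CL^{-7/3}M_\eta^{2/3}V_\eta^{4/3}.$$
Adding the two bounds proves the lemma. □
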